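\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[a4paper,margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tto}{\rightrightarrows}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\bv}{\bar v}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
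\setlist[enumerate]{label={\rm(\roman*)}}

\title[An exact criterion for anisotropic semiregularity]
{An Exact Criterion for Anisotropic Higher-Order Semiregularity of
Degenerate Generalized Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when the finite-order data of a degenerate generalized
equation guarantee an inverse estimate with exponent $1/i$ on the $i$th
block of the target. For every model with a closed semialgebraic, or
o-minimally definable, graph we prove a dichotomy. Either a
non-extendability condition holds, and the estimate is valid with one
constant for all continuous higher-order remainders, or some such remainder
destroys even openness at the reference point. No triangular structure,
kernel direction, surjective factor operator, homogeneity or convexity is
assumed.

Openness that survives all remainders therefore always comes with the full
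anisotropic rate. For globally subanalytic models it suffices to test
remainders with a strict power gap, and every admissible grading dominates
a minimal one.

For triangular data, we also extend Roubal's moving-tube theorem to Banach
targets and nonsurjective factor processes, and we prove a dichotomy within
the class of smooth mappings. An example built on the Hopf map shows that
smooth and continuous remainders lead to different criteria.
\end{abstract}

\maketitle

\section{Introduction}

When the linearization of an equation is not onto, nearby right-hand sides
may still be attained, but the size of a solution depends on the direction
in which the right-hand side moves. Let $f$ be smooth, let $F$ be
set-valued, and let $\by\in f(\bx)+F(\bx)$. For a target
$Y=Y_1\oplus\cdots\oplus Y_p$ with projections $P_i$, this dependence is
expressed by the anisotropic semiregularity estimate
\begin{equation}\label{eq:estimate}
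\dist\bigl(\bx,(f+F)^{-1}(y)\bigr)
\le M\max_{1\le i\le p}\|P_i(y-\by)\|^{1/i}
\qquad(y\text{ near }\by).
\end{equation}
For the case $p=1$ see \cite{CFK}.

Roubal \cite[Theorems~5.3 and~7.2]{Roubal} proved \eqref{eq:estimate} for
finite-dimensional $Y$ and $f\in C^p$ under the triangular condition
\begin{equation}\label{eq:triangular}
P_if^{(j)}(\bx)=0\qquad(1\le j<i\le p).
\end{equation}
This condition reduces the relevant Taylor data to the graded polynomial
\begin{equation}\label{eq:T}
T(x):=\sum_{i=1}^p\frac1{i!}P_if^{(i)}(\bx)[x]^i .
\end{equation}
He further requires a direction $h$ with $T(h)=0$, a closed convex process
$\HH$ that approximates $F$ from inside along $h$ up to a small continuous
remainder, and surjectivity of $T'(h)+\HH$.

We replace these structural hypotheses by one condition that is both
necessary and sufficient. The model may be any set-valued mapping $\M$
with a closed definable graph, for example a Taylor polynomial of $f$,
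with all its lower-order terms, plus a semialgebraic inner approximation
of $F$. A remainder is called negligible if it is continuous and its $i$th
block is $o(\|x-\bx\|^i)$. Our main result, Theorem~\ref{thm:main}, says
that the following are equivalent:
\begin{itemize}
\item $\M$ satisfies the non-extendability condition (E) of
Definition~\ref{def:E};
\item every negligible perturbation of $\M$ satisfies
\eqref{eq:estimate}, with a common constant $M$;
\item every negligible perturbation of $\M$ is open at the reference
point.
\end{itemize}
The last property involves no rate. Hence, for definable models and
continuous remainders, no weaker hypothesis can give even a qualitative
open mapping theorem, and every such qualitative theorem automatically
yields \eqref{eq:estimate}.

\subsection*{Position with respect to open mapping and determinacy
theorems}

Higher-order open mapping theorems typically give sufficient conditions
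based on a regular zero or on the degree of a homogeneous approximation.
We mention Grasse \cite{Grasse}, Sussmann \cite{Sussmann}, the
$\lambda$-truncation theorems of Arutyunov and Zhukovskiy (see the account
in \cite[Section~1]{Roubal}), and the theorems on intrinsic differentials
in \cite{BMP,BMS}. Gfrerer \cite{Gfrerer} treats degenerate set-valued
problems by generalized differentiation. Surjectivity of a model need not
survive perturbation, even for quadratic mappings \cite{AZ}. A regular
zero or a nonzero degree makes the reference value itself robustly
attained. Condition (E) does not require this, as
Example~\ref{ex:fold} shows.

For one fixed right-hand side, robust solvability is known to be
equivalent to the non-extendability of a sphere-valued map; see Franek and
Kr\v{c}\'al \cite[Lemma~3.3]{FK}. Proposition~\ref{prop:essential} is a
weighted form of their lemma, and it gives the sufficiency of (E) at once.
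The main new step is the converse. If (E) fails, one obtains values that
can be removed one at a time, on balls that shrink to the reference point.
To destroy openness, infinitely many values must be removed on one fixed
ball, and there the individual modifications interfere. We separate them
by means of Hardt's triviality theorem. Without definability the converse
is false (Remark~\ref{rem:tame}).

The pattern of the result comes from the sufficiency of jets, where a
qualitative property of all realizations is equivalent to a
\L ojasiewicz inequality \cite{BL,Kuo}. Those theorems concern the
topological type of a function or of a zero set. For scalar functions,
openness is a question about extrema, and jets that detect extrema were
studied by Barone Netto \cite{Barone}. For analytic control systems,
Jafarpour \cite{Jafarpour} proves an implication in the other direction,
from a growth rate to stability of controllability. We know of no earlier
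result that derives the rate from stable openness at a point for general
vector-valued jets or set-valued models.

The conclusion in \cite{Roubal} also locates the solutions in a tube
around $\bx+th$. Theorem~\ref{thm:tube} retains this information and
contains both cited theorems of \cite{Roubal}. It allows
infinite-dimensional targets, an extension proposed in
\cite[Section~9]{Roubal}, and it needs surjectivity only modulo a
finite-dimensional subspace. Its proof combines the classical
Lyusternik--Graves iteration with a Lyapunov--Schmidt reduction.

Sections~\ref{sec:prelim} and~\ref{sec:essential} collect the tools.
Section~\ref{sec:criterion} proves the exact criterion,
Section~\ref{sec:triangular} treats triangular data, and
Section~\ref{sec:examples} gives examples.

\section{Anisotropic and o-minimal preliminaries}\label{sec:prelim}

\subsection{Gradings, models and remainders}

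Closed unit balls are denoted by $\ball$, the space $\R^n$ is Euclidean,
and $a_+:=\max\{a,0\}$. A \emph{grading} of $\R^m$ is a vector
$w\in[1,\infty)^m$. We put
$$
q(y):=\max_j|y_j|^{1/w_j},\qquad Q(s):=\{y:q(y)\le s\},\qquad
\delta_ty:=(t^{w_j}y_j)_{j=1}^m .
$$
The function $q$ is continuous, even and subadditive,
$q(\delta_ty)=tq(y)$, and $Q(s)$ is a compact box. For a
finite-dimensional $Y=Y_1\oplus\cdots\oplus Y_p$, we choose a basis in
each $Y_i$ and give its vectors the weight $i$. Then
$\delta_t=\sum_it^iP_i$, and $q$ is comparable to the maximum in
\eqref{eq:estimate}.

\begin{definition}
A \emph{model} is a mapping $\M:\R^n\tto\R^m$ whose graph $Z$ is closed
and contains $(0,0)$. On $Z$ we use the notation
$$
r(x,v):=\|x\|,\qquad g(x,v):=v,\qquad Z_R:=\{z\in Z:r(z)\le R\}.
$$
A \emph{remainder} is a continuous mapping $\eta:Z_R\to\R^m$, for some
$R>0$. It defines
$$
\M_\eta(x):=\{v+\eta(x,v):v\in\M(x)\}\qquad(\|x\|\le R).
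$$
It is \emph{negligible} if for each $\eps>0$ there is $s>0$ with
$q(\eta)\le\eps r$ on $Z_s$. We call $\M_\eta$ \emph{open} if
$\M_\eta(s\ball)$ is a neighborhood of $0$ for all small $s>0$, and
\emph{semiregular} if $\dist(0,\M_\eta^{-1}(y))\le Mq(y)$ for some $M$ and
all $y$ near $0$.
\end{definition}

For a continuous single-valued model, the negligible perturbations are
exactly the continuous mappings whose $j$th coordinate differs from that
of the model by $o(\|x\|^{w_j})$.

\subsection{Definable sets}

``Definable'' refers to a fixed o-minimal expansion of the real field that
contains the functions $t\mapsto t^{w_j}$. For rational weights one may
take the semialgebraic sets. The structure is \emph{polynomially bounded}
if each definable function of one variable is $O(t^k)$ at infinity for
some $k$. The globally subanalytic sets and all real power functions
generate a polynomially bounded o-minimal structure \cite{Miller}.

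We use curve selection, cell decomposition and monotonicity \cite{Dries}.
By monotonicity, a definable function on $(0,a)$ is, near $0$, continuous
and either constant or strictly monotone. We also need the following
theorem \cite[Chapter~9]{Dries}.

\begin{theorem}[Hardt triviality]\label{thm:hardt}
Let $\pi:W\to\R^k$ be continuous and definable, and let
$W_1,\dots,W_l\subset W$ be definable. There is a finite decomposition of
$\R^k$ into definable cells with the following property. For each cell
$D$ there are a definable set $\Lambda$, possibly empty, subsets
$\Lambda_i\subset\Lambda$, and a homeomorphism
$\pi^{-1}(D)\to D\times\Lambda$ with first component $\pi$ that maps each
$W_i\cap\pi^{-1}(D)$ onto $D\times\Lambda_i$.
\end{theorem}

\section{Essential values of set-valued mappings}\label{sec:essential}

We start with an elementary case of Borsuk's homotopy extension theorem.
All extensions below are understood to be continuous.

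\begin{lemma}\label{lem:segment}
Let $N$ be a compact metric space, let $N_0\subset N$ be closed, and let
$a,b$ be continuous mappings from $N$ to a normed space. Suppose that $b$
has no zero and that $0\notin[a(z),b(z)]$ for $z\in N_0$. Then $a|_{N_0}$
has a zero-free extension to $N$.
\end{lemma}

\begin{proof}
The set of $z$ with $0\in[a(z),b(z)]$ is closed and disjoint from $N_0$.
Take a continuous $\chi:N\to[0,1]$ equal to $1$ on this set and to $0$ on
$N_0$. Then $(1-\chi)a+\chi b$ is the required extension.
\end{proof}

\begin{definition}\label{def:E}
For a model $\M$, a point $y\in\R^m$ and $\eps,R>0$, consider the compact
sets
$$
N=N(y,\eps,R):=\{z\in Z_R:q(g-y)\le\eps r\},\qquad
N_0:=\{z\in Z_R:q(g-y)=\eps r\}.
$$
The triple $(y,\eps,R)$ is \emph{essential} if $(g-y)|_{N_0}$ has no
extension $N\to\R^m\setminus\{0\}$. The model satisfies
\emph{condition} (E) if there is $\eps>0$ such that
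\begin{equation}\tag{E}
\bigl(y,\eps,q(y)/\eps\bigr)\text{ is essential whenever }
0<q(y)\le\eps^2 .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:essential}
Let $N=N(y,\eps,R)$.
\begin{enumerate}
\item If $(y,\eps,R)$ is essential and $\eta:N\to\R^m$ is continuous with
$q(\eta)\le\eps r$, then $g+\eta$ takes the value $y$ on $N$.
\item If $(y,\eps,R)$ is inessential, then $r>0$ on $N$, and there is a
continuous $G:Z_R\to\R^m\setminus\{y\}$ with $G=g$ off $N$ and
$q(G-y)\le\eps r$ on $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose that $b:=g+\eta-y$ has no zero. Then $r>0$ on $N$, since $r=0$
forces $g=y$ and $\eta=0$. On $N_0$ we have $q(s\eta)<\eps r=q(g-y)$ for
$0\le s<1$, so $0\notin[g-y,b]$. By Lemma~\ref{lem:segment} the triple is
inessential.

(ii) Let $e$ be a zero-free extension. A point of $N$ with $r=0$ would be
a zero of $g-y$ in $N_0$, so $r>0$ on $N$. Put
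$G:=y+\delta_{\eps r/q(e)}e$ on $N$ and $G:=g$ on the closed set
$\{q(g-y)\ge\eps r\}$. The two formulas agree on the intersection $N_0$,
and $G$ omits $y$.
\end{proof}

\begin{lemma}\label{lem:definable}
For a definable model, the set of essential triples is definable.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:hardt} to the projection of
$\{(y,\eps,R,z):z\in N(y,\eps,R)\}$ to the space of triples. As
distinguished subsets take those given by $z\in N_0$, by $g_j>y_j$ and by
$g_j<y_j$. For two triples in one cell we obtain a homeomorphism of pairs
$\psi:(N,N_0)\to(N',N_0')$ such that corresponding coordinates of $g-y$
and $(g-y')\circ\psi$ have equal signs. If $e'$ is a zero-free extension
for the second triple, Lemma~\ref{lem:segment} with $a=g-y$ and
$b=e'\circ\psi$ gives one for the first. So essentiality is constant on
each of the finitely many cells.
\end{proof}

\begin{remark}[A cohomological test]
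Let $\M$ be definable, and suppose that $m=2$, or that $m>2$ and
$\dim Z\le m$. The latter case includes square systems of equations. For
$y\in\M(0)$ every triple is essential. For $y\notin\M(0)$, essentiality
means that
$$
g^*:H^m(\R^m,\R^m\setminus\{y\};\mathbb Z)\to H^m(N,N_0;\mathbb Z)
$$
is nonzero. This follows from the classical extension theorems for maps
into spheres \cite[Chapter~8, Section~1]{Spanier}, since $(N,N_0)$ is
triangulable. We do not use this reformulation below.
\end{remark}

\section{An exact criterion for generalized equations}
\label{sec:criterion}

\subsection{Removing a sequence of values}

\begin{proposition}\label{prop:removal}
Let $\M$ be a definable model that violates {\rm(E)}. Then there is a
negligible remainder $\eta$ such that the range of $\M_\eta$ omits a
sequence converging to $0$. If the structure is polynomially bounded, one
can achieve $q(\eta)\le Cr^{1+\beta}$ with some $C,\beta>0$.
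\end{proposition}

We first find a curve $\gamma(t)$ of values that are removable close to
the origin. We then find a thin wedge in the plane of the variables
$(r,t)$ over which the part of the graph near this curve is a product.
Each removal is transported along the wedge out to a fixed radius, within
a strip of its own.

\begin{proof}
\emph{Step 1: a curve of inessential values.}
Consider the pairs $(y,\eps)$ with $y\ne0$ and $\eps>0$ for which
$(y,\eps,q(y)/\eps)$ is inessential. They form a definable set by
Lemma~\ref{lem:definable}, and $(0,0)$ lies in its closure. Select a
definable curve in this set tending to $(0,0)$, and use monotonicity to
parametrize it by $t=q(y)$. We get continuous definable functions
$\gamma(t)$ and $\eps(t)$ on some $[0,t_0]$, both vanishing at $0$, such
that $\eps$ is strictly increasing, $q(\gamma(t))=t$, and
$$
\bigl(\gamma(t),\eps(t),t/\eps(t)\bigr)\text{ is inessential for }
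0<t\le t_0 .
$$
After decreasing $t_0$, one fixed coordinate attains the maximum in
$q(\gamma(t))$. Relabelling coordinates and changing a sign, we may assume
$\gamma_1(t)=t^{w_1}$. Extend $\gamma$ to $[0,\infty)$ by keeping this
formula and freezing the other coordinates. Then $q(\gamma(t))=t$ for all
$t\ge0$.

For $v\in\R^m$ put
$$
\hat\tau(v):=(v_1)_+^{1/w_1},\qquad \hat u(v):=v-\gamma(\hat\tau(v)).
$$
The first coordinate of $\hat u(v)$ is $\min\{v_1,0\}$. There is
$\theta\in(0,1)$ such that, for all small $t>0$,
\begin{equation}\label{eq:near}
q(v-\gamma(t))\le\theta t\quad\Longrightarrow\quad
t/2<\hat\tau(v)<2t\ \text{ and }\ q(\hat u(v))<\hat\tau(v).
\end{equation}
Indeed, the bounded definable curve $\delta_t^{-1}\gamma(t)$ has a limit
$e$ as $t\downarrow0$, and $e_1=1$. If $t\to0$ and
$q(v-\gamma(t))/t\to0$, then $\delta_t^{-1}v\to e$. Hence
$\hat\tau(v)/t\to1$ and $\delta_t^{-1}\hat u(v)\to e-e=0$, which proves
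\eqref{eq:near}. On $Z$ we write $\tau:=\hat\tau\circ g$ and
$u:=\hat u\circ g$, so that $g=\gamma(\tau)+u$.

\smallskip
\emph{Step 2: a wedge of triviality.}
Apply Theorem~\ref{thm:hardt} to
$$
W:=\{z\in Z:\tau>0,\ q(u)\le\tau\},\qquad\pi:=(r,\tau):W\to\R^2,
$$
with the subsets $\{q(u)=\tau\}$, $\{u_j>0\}$ and $\{u_j<0\}$. Over a
small interval $(0,a)$ of the first axis, the cells are the graphs of
finitely many continuous definable functions $b_i$ and the open bands that
these graphs bound. Each ratio $|b_i(s)|/s$ has a limit in $[0,\infty]$ as
$s\downarrow0$. Let $I$ be the set of indices for which the limit is $0$,
and put
$$
\omega(s):=\sqrt{\eps(s)}+\sum_{i\in I}\frac{|b_i(s)|}{s},\qquad
\ell(s):=s\,\omega(s),\qquad\omega(0):=\ell(0):=0 .
$$
Then $\omega(s)\to0$. For small $s>0$ we have $|b_i(s)|<\ell(s)$ if
$i\in I$, and $|b_i(s)|>8\ell(s)$ otherwise. Fix $r_0\in(0,t_0]$ so small
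that these inequalities and $\omega\le1/4$ hold on $(0,r_0]$, and that
$\ell$ is continuous and strictly increasing on $[0,r_0]$. The connected
set
$$
D:=\{(s,t):0<s\le r_0,\ \ell(s)\le t\le8\ell(s)\}
$$
meets none of the graphs, so it lies in one cell. We thus have a
trivialization $\pi^{-1}(D)\cong D\times\Lambda$ that respects the
distinguished subsets.

From now on all functions and sets are considered on $Z_{r_0}$. Put
$$
\lambda:=\ell\circ r,\qquad\sigma:=\min\{\tau,\,2(\tau-\lambda)_+\}.
$$
These functions are continuous, and
\begin{equation}\label{eq:sigma}
0\le\sigma\le\tau,\qquad
\sigma=\tau\ \text{ if }\tau\ge2\lambda,\qquad
\tau=\max\{\sigma,\lambda+\sigma/2\}\ \text{ if }\sigma>0 .
\end{equation}

\smallskip
\emph{Step 3: removing one value within a strip.}
For small $t>0$ define $R=R(t)\in(0,r_0)$ by $\ell(R)=t/4$. Then
$t=4R\omega(R)\le R$, and therefore
$$
\frac{\eps(t)R}{t}=\frac{\eps(t)}{4\omega(R)}
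\le\frac{\sqrt{\eps(R)}}4\longrightarrow0\qquad(t\downarrow0).
$$
Choose $t_*>0$ so that \eqref{eq:near} and $\eps(t)R\le\theta t$ hold for
all $t\in(0,t_*]$, and fix such a $t$. Since $R\le t/\eps(t)$,
Proposition~\ref{prop:essential}(ii) gives, by restriction, a continuous
mapping $G_t:Z_R\to\R^m\setminus\{\gamma(t)\}$ that equals $g$ off the
compact set
$$
N_t:=N(\gamma(t),\eps(t),R).
$$
On $N_t$ we have $r>0$ and
\begin{equation}\label{eq:Nt}
\max\{q(g-\gamma(t)),\,q(G_t-\gamma(t))\}\le\eps(t)r\le\theta t .
\end{equation}

Cover $Z_{r_0}$ by the three closed sets
\begin{align*}
A_t&:=\{t/2\le\sigma\le2t,\ r\le R\},\\
B_t&:=\{t/2\le\sigma\le2t,\ r\ge R,\ q(u)\le\tau\},\\
C_t&:=\{\sigma\notin(t/2,2t)\}\cup\{q(u)\ge\tau\}.
\end{align*}
Where $r\le R$ we have $2\lambda\le t/2$. So \eqref{eq:sigma} gives
$\sigma=\tau\ge2\lambda$ on $A_t$, and \eqref{eq:near}--\eqref{eq:Nt} give
$N_t\subset A_t\setminus C_t$. On $B_t$ we have $2t\le8\lambda$, so
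\eqref{eq:sigma} gives $\lambda\le\tau\le8\lambda$. Hence
$B_t\subset\pi^{-1}(D)$.

Define $\varrho:B_t\to\pi^{-1}(D)$ in the trivialization by keeping the
$\Lambda$-component and replacing the base point $(r,\tau)$ by
$(R,\sigma)$. The new base point lies in $D$, because
$2\ell(R)\le\sigma\le8\ell(R)$. By \eqref{eq:sigma},
$$
\sigma\circ\varrho=\tau\circ\varrho=\sigma .
$$
Thus $\varrho$ is a continuous retraction of $B_t$ onto $A_t\cap B_t$. It
preserves the signs of the coordinates of $u$ and the relation
$q(u)=\tau$. In particular $\varrho(B_t\cap C_t)\subset C_t$, so the
closed sets $\varrho^{-1}(N_t)$ and $B_t\cap C_t$ are disjoint. Take a
continuous $\chi:B_t\to[0,1]$ equal to $1$ on the first and to $0$ on the
second, and set
$$
(S_t,U_t):=
\begin{cases}
\bigl(\hat\tau(G_t),\ \hat u(G_t)\bigr)&\text{on }A_t,\\
\bigl(\hat\tau(G_t\circ\varrho),\
\chi\,\hat u(G_t\circ\varrho)+(1-\chi)u\bigr)&\text{on }B_t,\\
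(\sigma,u)&\text{on }C_t .
\end{cases}
$$
These formulas agree on the overlaps. On $A_t\cap C_t$ we have $G_t=g$ and
$\tau=\sigma$. On $B_t\cap C_t$ we have $G_t\circ\varrho=g\circ\varrho$
and $\chi=0$. On $A_t\cap B_t$ the retraction is the identity, and at each
point $\chi=1$ or $G_t=g$. So $(S_t,U_t)$ is continuous on $Z_{r_0}$. It
has the following properties.
\begin{enumerate}[label={\rm(\alph*)}]
\item $(S_t,U_t)$ never takes the value $(t,0)$.
\item Off $N_t\cup B_t$ it equals $(\sigma,u)$. On $N_t\cup B_t$ we have
$t/2\le S_t\le2t$, and the first coordinate of $U_t$ vanishes.
\item On $B_t$, each of $\tau$, $S_t$, $q(u)$, $q(U_t)$ is at most
$8\lambda$.
\end{enumerate}

Property (a) holds on $C_t$ by the definition of that set. It holds on
$A_t\cup\varrho^{-1}(N_t)$ because $G_t$ omits $\gamma(t)$. At any other
point $z\in B_t$ we have $G_t(\varrho z)=g(\varrho z)$, and $U_t(z)$ is a
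convex combination of $u(\varrho z)$ and $u(z)$. These two vectors have
the same signs, so $U_t(z)=0$ forces $u(\varrho z)=0$. Together with
$S_t(z)=t$ this would give $G_t(\varrho z)=\gamma(t)$, which is
impossible.

For (b) and (c), let $v$ be a value of $G_t$ on $N_t\cup(A_t\cap B_t)$.
Then $t/2\le\hat\tau(v)\le2t$ and $q(\hat u(v))\le\hat\tau(v)$. On $N_t$
this follows from \eqref{eq:near} and \eqref{eq:Nt}, and at the other
points from $G_t=g$. Properties (b) and (c) follow, because
$2t\le8\lambda$ on $B_t$ and $Q(8\lambda)$ is convex.

\smallskip
\emph{Step 4: removing a sequence.}
Let $t_k:=5^{-k}t_*$. The intervals $[t_k/2,2t_k]$ are pairwise disjoint.
Put $(S,U):=(S_{t_k},U_{t_k})$ where $\sigma\in[t_k/2,2t_k]$, and
$(S,U):=(\sigma,u)$ elsewhere. Near a point with $\sigma>0$, this pair
coincides with one of the pairs $(S_{t_k},U_{t_k})$, so it is continuous
there. Since $0\le S\le4\sigma$, the function $S$ is continuous
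everywhere. The mapping $U$ may oscillate as $\sigma\to0$, so we damp it.
Let
$$
\kappa:=\min\Bigl\{1,\frac{\sigma+(q(u)-8\lambda)_+}{\lambda}\Bigr\}
\ \text{ if }r>0,\qquad\kappa:=1\ \text{ if }r=0,
$$
and define
$$
G:=\gamma(S)+\kappa U,\qquad
\eta:=G-g=\bigl(\gamma(S)-\gamma(\tau)\bigr)+(\kappa U-u).
$$

\emph{The values $\gamma(t_k)$ are omitted.} Suppose that
$G(z)=\gamma(t_k)$. If $\sigma(z)=0$, then $G(z)=\kappa(z)u(z)$ has a
nonpositive first coordinate, which is impossible. So $\sigma>0$,
$\kappa>0$ and $U_1=0$ at $z$. Comparing first coordinates gives
$S(z)=t_k$, and then $U(z)=0$. By (b) and the disjointness of the
intervals, $\sigma(z)\in[t_k/2,2t_k]$. This contradicts (a).

\emph{The size of $\eta$.} On $N_{t_k}$ we have $\sigma\ge2\lambda$, so
$\kappa=1$ and $G=G_{t_k}$. On $B_{t_k}$, property (c) gives
$q(\eta)\le32\lambda$. At all other points $(S,U)=(\sigma,u)$. There the
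first summand of $\eta$ vanishes unless $\tau<2\lambda$, and the second
vanishes unless $q(u)<9\lambda$, so $q(\eta)\le13\lambda$. Together with
\eqref{eq:Nt}, this gives
\begin{equation}\label{eq:size}
q(\eta)\le2\eps(t_k)\,r\ \text{ on }N_{t_k},\qquad
q(\eta)\le32\,\omega(r)\,r\ \text{ off }\bigcup_kN_{t_k}.
\end{equation}
On each single $N_{t_k}$ the function $r$ is bounded away from zero, and
$\eps(t_k)\to0$. Hence $q(\eta)=o(r)$ uniformly as $r\to0$.

\emph{Continuity of $\eta$.} It is clear where $r>0$ and $\sigma>0$, and
it follows from \eqref{eq:size} where $r=0$. Let $r(z_0)>0$ and
$\sigma(z_0)=0$. Near $z_0$ we have $\sigma<2\lambda$, so no nearby point
lies in any $N_{t_k}$. By (b) and (c), each nearby point satisfies $U=u$
or $\max\{q(u),q(U)\}\le8\lambda$. If $q(u)>8\lambda$ at $z_0$, it follows
that $U=u$ near $z_0$. Otherwise $\kappa(z_0)=0$ and $U$ is bounded near
$z_0$. In both cases $\kappa U$ is continuous at $z_0$. Thus $\eta$ is a
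negligible remainder, and the range $G(Z_{r_0})$ of $\M_\eta$ omits the
points $\gamma(t_k)\to0$.

Finally, suppose that the structure is polynomially bounded. The function
$\mu(t):=\min(\{1\}\cup r(N_t))$ is definable and positive. So there is
$\alpha\in(0,1)$ with $\eps(t)\le t^\alpha$, $\omega(t)\le t^\alpha$ and
$\mu(t)\ge t^{1/\alpha}$ for small $t$. Then $\eps(t)\le r^{\alpha^2}$ on
$N_t$. If $r_0$ and $t_*$ are small enough, \eqref{eq:size} yields
$q(\eta)\le32\,r^{1+\alpha^2}$.
\end{proof}

\subsection{The criterion}

\begin{theorem}\label{thm:main}
For a definable model $\M$ and a grading $w$, the following are
equivalent.
\begin{enumerate}
\item $\M$ satisfies {\rm(E)}.
\item There is $\eps>0$ such that
$$
Q(\eps t)\subset\M_\eta(t\ball)
$$
for every $t\in(0,\eps]$ and every remainder $\eta$ on $Z_t$ with
$q(\eta)\le\eps r$.
\item $\M_\eta$ is semiregular for every negligible remainder $\eta$.
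\item $\M_\eta$ is open for every negligible remainder $\eta$.
\end{enumerate}
In this case {\rm(iii)} holds with the constant $M=1/\eps$, which does not
depend on $\eta$. If the structure is polynomially bounded, these
properties are also equivalent to the following one.
\begin{enumerate}[start=5]
\item $\M_\eta$ is open for every remainder that satisfies
$q(\eta)\le Cr^{1+\beta}$ with some $C,\beta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eps$ be as in (E), let $t$ and $\eta$ be as in (ii), and let
$y\in Q(\eps t)$. If $y=0$, then $y\in\M_\eta(0)$. Otherwise
$0<q(y)\le\eps^2$ and $q(y)/\eps\le t$, so
Proposition~\ref{prop:essential}(i) gives $y\in\M_\eta(t\ball)$. Thus (i)
implies (ii). Taking $t=q(y)/\eps$ in (ii) gives (iii) with $M=1/\eps$.
The implications (iii)$\Rightarrow$(iv)$\Rightarrow$(v) are immediate. By
Proposition~\ref{prop:removal}, (iv) implies (i), and so does (v) in the
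polynomially bounded case.
\end{proof}

The distinction between little-$o$ remainders and remainders with a strict
power gap is emphasized in \cite[Remark~5.4]{Roubal}. By
(v)$\Rightarrow$(ii), the two classes of continuous remainders single out
the same polynomial or subanalytic models.

\begin{remark}[Definability cannot be omitted]\label{rem:tame}
Let $m=n=w_1=1$ and $x_k:=2^{-k^2}$ for $k\ge1$. Take an odd continuous
function $\phi$ with $0\le\phi(x)\le x$ for $x\ge0$, with
$\phi(x_k)=x_k$, and with $\phi=0$ on each $[2x_{k+1},x_k/2]$. Every
negligible perturbation of $\phi$ takes both signs arbitrarily close to
$0$, so it is open. But $\dist(0,\phi^{-1}(3x_{k+1}))\ge x_k/2$, so $\phi$
is not semiregular.
\end{remark}

\subsection{Taylor data and optimal gradings}

Let $X$ be a Banach space, let $E\subset X$ and
$Y=Y_1\oplus\cdots\oplus Y_p$ be finite-dimensional, and let $f$ be a
$C^p$ mapping from a neighborhood of $\bx\in X$ to $Y$. We do not assume
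\eqref{eq:triangular}. Put
$$
J(x):=\sum_{i=1}^p\sum_{j=1}^i\frac1{j!}P_if^{(j)}(\bx)[x]^j
\qquad(x\in E).
$$
A model $\HH:E\tto Y$ is an \emph{inner model} of $F:X\tto Y$ at
$(\bx,\bv)$ if there is a negligible remainder $s$ such that
$\bv+\HH_s(x)\subset F(\bx+x)$ for all small $x\in E$.

\begin{corollary}\label{cor:GE}
For a definable model $\HH$ and $\by:=f(\bx)+\bv$, the following are
equivalent.
\begin{enumerate}
\item $J+\HH$ satisfies {\rm(E)}.
\item Estimate \eqref{eq:estimate} holds for every $F$ with inner model
$\HH$ at $(\bx,\bv)$.
\item For every such $F$, the mapping $f+F$ sends each neighborhood of
$\bx$ onto a neighborhood of $\by$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Taylor's formula, the relation
$$
\eta(x,J(x)+v)=s(x,v)+f(\bx+x)-f(\bx)-J(x)
$$
is a bijection between germs of negligible remainders $s$ for $\HH$ and
$\eta$ for $J+\HH$. It gives
$\by+(J+\HH)_\eta(x)=f(\bx+x)+\bv+\HH_s(x)$. Hence (i) implies (ii) by
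Theorem~\ref{thm:main}, and (ii) clearly implies (iii). Now apply (iii) to
the mapping defined by $F(\bx+x):=\bv+\HH_s(x)$ for small $x\in E$, with
empty values elsewhere. This gives property (iv) of
Theorem~\ref{thm:main} for $J+\HH$, and hence (i).
\end{proof}

In \cite{Roubal} the grading is prescribed. Once the target coordinates
are fixed, it can be optimized. Call $w$ \emph{admissible} for $\M$ if (E)
holds with this grading.

\begin{corollary}\label{cor:gradings}
Let $\M$ be a semialgebraic or globally subanalytic model. Its admissible
gradings form a closed subset of $[1,\infty)^m$, which is stable under
increasing the weights. Every admissible grading dominates a minimal
admissible grading.
\end{corollary}

\begin{proof}
We work in the polynomially bounded structure of \cite{Miller}. Increasing
the weights shrinks the class of negligible remainders, so it preserves
property (iv) of Theorem~\ref{thm:main}. If $w$ is not admissible, then
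openness is destroyed by a remainder with
$|\eta_j|\le Cr^{(1+\beta)w_j}$ for all $j$. This remainder is negligible
for every grading $w'$ with $w_j'<(1+\beta)w_j$ for all $j$. So the
inadmissible gradings form a relatively open set. For the last assertion,
minimize $\sum_jw_j'$ over the compact set of admissible $w'\le w$.
\end{proof}

\section{Covering relative to a triangular decomposition}
\label{sec:triangular}

In this section $X$ and $Y$ are Banach spaces,
$Y=Y_1\oplus\cdots\oplus Y_p$ is a topological direct sum, and
$\delta_t:=\sum_it^iP_i$. Let $f$ be of class $C^k$ near $\bx$, where
$p\le k\le\infty$. Assume \eqref{eq:triangular}, define $T$ by
\eqref{eq:T}, and put
$$
f_t(x):=\delta_t^{-1}\bigl(f(\bx+tx)-f(\bx)\bigr).
$$
This is the rescaling used in \cite{Roubal}. For each finite $j\le k$,
\begin{equation}\label{eq:blowup}
f_t^{(j)}\to T^{(j)}\quad\text{uniformly on bounded sets as }
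t\downarrow0 .
\end{equation}
To see this, let $e_i(x):=P_i(f(\bx+x)-f(\bx)-T(x))$. The $j$th derivative
of $P_i(f_t-T)$ is $t^{j-i}e_i^{(j)}(tx)$. The derivatives of $e_i$ at $0$
vanish up to order $i$. Hence $e_i^{(j)}(x)=o(\|x\|^{i-j})$ for $j\le i$,
while $e_i^{(j)}$ is bounded near $0$ for $j>i$.

\subsection{Moving tubes without factor surjectivity}

Let $\HH:X\tto Y$ be a closed convex process, so that $\CC:=\gph\HH$ is a
closed convex cone. Equip $X\times Y$ with the maximum norm and put
$\CC_\rho:=\CC\cap\rho\ball$. Fix $h\in X$ and a bounded projection $\Pi$
of finite rank in $Y$. Put $\Pi':=I-\Pi$ and
$$
\varphi(\xi,v):=T(h+\xi)+v,\qquad A(\xi,v):=\Pi'\bigl(T'(h)\xi+v\bigr).
$$
We assume only that $A(\CC)=\Pi'Y$.

By \cite[Theorem~1.3]{JM}, a bounded linear operator that maps a closed
convex cone in a Banach space onto a Banach space has a continuous right
inverse with values in the cone and with a linear bound. Thus there are a
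continuous $\Gamma:\Pi'Y\to\CC$ and $b>0$ with $A\Gamma(y)=y$ and
$\|\Gamma(y)\|\le b\|y\|$. Fix $\rho>0$ so small that $\Pi'\varphi-A$ is
Lipschitz on $\CC_\rho$ with constant $1/(8b)$. Let $L$ be a Lipschitz
constant of $\Pi\varphi$ on $\CC_\rho$.

\begin{theorem}\label{thm:tube}
In this setting let $F:X\tto Y$, $\bv\in F(\bx)$ and $\by:=f(\bx)+\bv$.
Assume the following.
\begin{enumerate}
\item There are $\eps>0$ and a compact set $K\subset\CC_{\rho/2}$ such
that $\Pi'\varphi=0$ and $\|\varphi\|\le\eps$ on $K$, and the restriction
of $\varphi$ to $\{z\in K:\|\varphi(z)\|=\eps\}$ has no extension
$K\to\Pi Y\setminus\{0\}$.
\item For all small $t>0$ there is a continuous $s_t:\CC_\rho\to Y$ with
$$
\bv+\delta_t\bigl(v+s_t(\xi,v)\bigr)\in F\bigl(\bx+t(h+\xi)\bigr)
\qquad\text{for }(\xi,v)\in\CC_\rho .
$$
\item Each $\Pi's_t$ is Lipschitz with constant $1/(4b)$, and the numbers
$$
a:=\limsup_{t\downarrow0}\sup_{\CC_\rho}\|\Pi s_t\|,\qquad
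a':=\limsup_{t\downarrow0}\sup_{\CC_\rho}\|\Pi's_t\|
$$
satisfy $4ba'<\rho$ and $a+2Lba'<\eps$.
\end{enumerate}
Then there is $c>0$ such that, for all small $t>0$,
$$
\by+\delta_t(c\ball)\subset
(f+F)\bigl(\bx+th+t(\rho\ball\cap\dom\HH)\bigr).
$$
In particular, \eqref{eq:estimate} holds.
\end{theorem}

\begin{proof}
Choose $a_1>a$ and $a_1'>a'$ that still satisfy the inequalities in (iii).
For $\|y\|\le c$ put
$$
\Phi(\xi,v):=f_t(h+\xi)+v+s_t(\xi,v)-y .
$$
If $c$ and $t$ are small, \eqref{eq:blowup} shows that on $\CC_\rho$
$$
\|\Pi(\Phi-\varphi)\|\le a_1,\qquad\|\Pi'(\Phi-\varphi)\|\le a_1',
$$
and that $\Pi'\Phi-A$ is Lipschitz with constant $1/(2b)$.

For $z_0\in K$ define $z_{l+1}:=z_l+\Gamma(-\Pi'\Phi(z_l))\in\CC$. As long
as the iterates lie in $\CC_\rho$,
$$
\Pi'\Phi(z_{l+1})=(\Pi'\Phi-A)(z_{l+1})-(\Pi'\Phi-A)(z_l).
$$
By induction, $\|\Pi'\Phi(z_l)\|\le2^{-l}a_1'$ and
$\|z_{l+1}-z_0\|\le2ba_1'<\rho/2$. So the iterates stay in $\CC_\rho$ and
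converge uniformly in $z_0$. Their limit is a continuous mapping
$\psi:K\to\CC_\rho$ with $\Pi'\Phi\circ\psi=0$ and
$$
\|\Phi\circ\psi-\varphi\|\le a_1+2Lba_1'<\eps\quad\text{on }K .
$$
By (i) and Lemma~\ref{lem:segment}, applied in $\Pi Y$, the mapping
$\Phi\circ\psi$ has a zero. Thus $\Phi(\xi,v)=0$ for some
$(\xi,v)\in\CC_\rho$, and (ii) gives
$\by+\delta_ty\in(f+F)(\bx+t(h+\xi))$. To obtain \eqref{eq:estimate}, take
$t$ to be a large fixed multiple of the maximum on its right-hand side.
\end{proof}

\begin{remark}[The surjective case]
Theorem~\ref{thm:tube} contains \cite[Theorem~7.2]{Roubal}, and hence also
\cite[Theorem~5.3]{Roubal}. In that setting $\dim Y<\infty$, $T(h)=0$, and
$(\xi,v)\mapsto T'(h)\xi+v$ maps $\CC$ onto $Y$. Let $\Gamma_0$ be a right
inverse of this operator as above, with bound $b_0$. Take $\Pi:=I$ and
$$
\eps:=\frac{\rho}{4b_0},\qquad
K:=\{z\in\Gamma_0(2\eps\ball):\|\varphi(z)\|\le\eps\}.
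$$
For small $\rho$ we have $\|\varphi(\Gamma_0(y))-y\|=O(\rho^2)<\eps$ on
$2\eps\ball$. Suppose that the extension excluded in (i) exists. Continue
it by $\varphi$ off $K$ and compose with $\Gamma_0$. This gives a
zero-free mapping on $2\eps\ball$ that is within $\eps$ of the identity on
the boundary, which is impossible by the Brouwer degree. So (i) holds.

If $v_t$ and $\tilde s_t$ are the centres and remainders of
\cite[Theorem~7.2]{Roubal}, then (ii) holds with
$s_t(\xi,v):=\delta_t^{-1}(v_t-\bv+\tilde s_t(t\xi))$. The hypotheses made
there give $a=o(\rho)$, and $\Pi'=0$. So (iii) holds for small $\rho$.

At the other extreme, if $T(h)=0$, the choice $\Pi=0$, $K=\{0\}$ gives the
surjective convex-process criterion in arbitrary Banach spaces, for small
remainders with a small Lipschitz constant.
\end{remark}

\subsection{The dichotomy for smooth remainders}

Now let $\dim Y<\infty$. A \emph{$C^k$ realization} of $T$ is a $C^k$
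mapping $f$, defined near $\bx=0$, that satisfies $f(0)=0$,
\eqref{eq:triangular} and \eqref{eq:T}. Call $y$ a \emph{$C^k$-stable
value} of $T$ if there are an open ball $\Omega$ centred at $0$, a finite
$j\le k$ and $\eps>0$ such that $y\in(T+\eta)(\Omega)$ for all
$\eta\in C^k(\Omega,Y)$ with $\|\eta\|_{C^j(\Omega)}<\eps$. The
homogeneity $T(tx)=\delta_tT(x)$ makes the analogue of
Theorem~\ref{thm:main} much easier to prove.

\begin{theorem}\label{thm:smooth}
For $p\le k\le\infty$ the following are equivalent.
\begin{enumerate}
\item Every $y\ne0$ is a $C^k$-stable value of $T$.
\item There is $M$ such that each $C^k$ realization $f$ satisfies
$\dist(0,f^{-1}(y))\le Mq(y)$ for $y$ near $0$.
\item Every $C^k$ realization is open at $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). If $(\Omega,j,\eps)$ serves $y$, then $(\Omega,j,\eps/2)$
serves all nearby values. By compactness, one triple serves the whole set
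$\{q=1\}$. By \eqref{eq:blowup}, this set lies in $f_t(\Omega)$ for small
$t$. So (ii) holds with $M$ equal to the radius of $\Omega$. Clearly (ii)
implies (iii).

Suppose that $y\ne0$ is not stable. By homogeneity, none of the points
$y^l:=\delta_{1/l}y$ is stable. Choose $d_l>0$ so that the balls
$y^l+3d_l\ball$ are pairwise disjoint and omit $0$. Take smooth functions
$\chi_l:Y\to[0,1]$ equal to $1$ on $y^l+d_l\ball$ and to $0$ off
$y^l+2d_l\ball$. Each $\chi_l\circ T$ vanishes near $0$ and has bounded
derivatives on the open unit ball $\Omega$. We can therefore choose
$\eta_l\in C^k(\Omega,Y)$ such that $T+\eta_l$ omits $y^l$,
$\sup\|\eta_l\|<d_l$, and $e_l:=(\chi_l\circ T)\eta_l$ has norm at most
$2^{-l}$ in $C^{\min\{k,l\}}(\Omega)$.

The mapping $f:=T+\sum_le_l$ is of class $C^k$ and has the same
derivatives as $T$ at $0$, so it is a realization. Suppose that
$f(x)=y^l$. At most one summand $e_i(x)$ is nonzero, and if $e_i(x)\ne0$
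then $f(x)\in y^i+3d_i\ball$. Hence $f(x)=T(x)+e_l(x)$. It follows that
$\|T(x)-y^l\|<d_l$, so $\chi_l(T(x))=1$ and $T(x)+\eta_l(x)=y^l$. This is
a contradiction. Thus $f$ omits every $y^l$, and (iii) fails.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Models without a triangular structure}

\begin{example}[No kernel direction and degree zero]\label{ex:fold}
Identify the target $\R^2$ with $\mathbb C$, and let
$$
f(x_1,x_2):=(x_1+\mathrm ix_2^2)^3,\qquad w:=(6,6).
$$
Every $y\ne0$ has a cube root in the open upper half-plane, hence a
preimage at which $f'$ is invertible. By Brouwer's theorem and
compactness, there is $R$ such that every continuous mapping close enough
to $f$ on $R\ball$ attains all $y$ with $q(y)=1$. For a negligible
remainder $\eta$, the mappings $x\mapsto t^{-6}(f+\eta)(t^2x_1,tx_2)$
converge to $f$ uniformly on $R\ball$. So $f+\eta$ is semiregular, and $f$
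satisfies (E).

However, $f^{-1}(0)=\{0\}$, and $(x_1+\mathrm i(x_2^2+s))^3$ has no zero
for $s>0$. Hence no criterion that makes the value $0$ robustly attained,
such as a regular zero or a nonzero degree, applies to $f$. Moreover,
every nonzero linear functional of $f$ vanishes to order $3$ or $4$, so
\eqref{eq:triangular} allows only grades up to $4$. Such grades cannot
give \eqref{eq:estimate}, because
$\dist(0,f^{-1}(-\mathrm is))=s^{1/6}$ for $s>0$.

In contrast, the square $(x_1+\mathrm ix_2^2)^2$ is semiregular for
$w=(4,4)$ but has no admissible grading. Indeed, its perturbations
$(x_1+\mathrm i(x_2^2+x_1^{2l}))^2$, which are of arbitrarily high order,
omit the positive real axis.
\end{example}

\begin{example}[A fractional optimal grading]
Let $\phi(x):=(x_1^2-x_2^3)^2-x_1x_2^5$ and $f(x):=(x_3,\phi(x))$ on
$\R^3$. The admissible gradings form the set
$[1,\infty)\times[13/2,\infty)$.

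To see that $(1,13/2)$ is admissible, consider the rectangle $x_2=t$,
$|x_1|\le t^{3/2}$, $|x_3|\le t$. The components of $f$ take the values
$\pm t$ and $\mp t^{13/2}$ on the two pairs of opposite sides. By the
Poincar\'e--Miranda theorem, each negligible perturbation covers $Q(t/2)$
on this rectangle for small $t$.

Conversely, let $x$ be small. If $x_1^2\ge2|x_2|^3$, then
$\phi(x)\ge x_1^4/4-|x_1|^{13/3}\ge0$. Otherwise
$\phi(x)\ge-\sqrt2\,|x_2|^{13/2}$. So semiregularity of $f$ requires
$w_2\ge13/2$.
\end{example}

\subsection{Smooth versus continuous remainders}

\begin{example}[A double Hopf map]\label{ex:hopf}
Let $X:=\R\times\mathbb C^2$ and
$Y=Y_1\oplus Y_2\oplus Y_3:=\R\oplus\R\oplus\mathbb C$, with Euclidean
norms. Put
$$
T(s,\zeta):=(s,H(\zeta)),\qquad
H(\zeta):=\bigl(|\zeta_1|^2-|\zeta_2|^2,\ \zeta_1^2\zeta_2\bigr).
$$
The only zero of $T$ is the origin, where $T'$ has rank one. Compose the
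mapping $\zeta\mapsto(\zeta_1^2/|\zeta_1|,\bar\zeta_2)$ of $S^3$, which
has degree $-2$, with the Hopf map
$\zeta\mapsto(|\zeta_1|^2-|\zeta_2|^2,2\zeta_1\bar\zeta_2)$. The result is
joined to $H|_{S^3}$ by a zero-free linear homotopy. So $H$ represents
$-2$ times a generator of $\pi_3(S^2)\cong\mathbb Z$, and its suspension
vanishes in $\pi_4(S^3)\cong\mathbb Z/2$; see \cite[Chapter~4]{Hatcher}.

Apply Theorem~\ref{thm:tube} with $F=\HH\equiv\{0\}$, $h=0$, $s_t=0$ and
$\Pi=P_2+P_3$. For $K$ take the topological ball
$\{s=0,\ \|H(\zeta)\|\le\eps\}$ with small $\eps$. Hypothesis (i) holds
because the class of $H$ is nonzero. Therefore every $C^3$ realization of
$T$ satisfies \eqref{eq:estimate}, with exponents $1$, $1/2$ and $1/3$.

On the other hand, for $t>0$ the value $y=(t,0)$ has the single preimage
$(t,0)$. On small spheres around this point, $T-y$ represents the
suspension of $H$, so it is null-homotopic. An arbitrarily small
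continuous change of $T$, supported arbitrarily close to this point,
therefore removes the value $y$. Thus property (ii) of
Theorem~\ref{thm:main} fails, and some negligible perturbation of $T$ is
not open.

The smooth estimate for this $T$ is therefore out of reach of every
theorem that tolerates continuous negligible remainders. The example also
shows that the Lipschitz assumption in Theorem~\ref{thm:tube}(iii) cannot
be dropped.
\end{example}

\section{Conclusions and outlook}

For definable models, condition (E) describes exactly when the anisotropic
inverse estimate survives continuous higher-order remainders, and mere
openness survives under the same condition. For triangular data, the
moving-tube inclusion extends to Banach targets and to factor processes
that are surjective only modulo a finite-dimensional subspace.

The remainder constructed in Proposition~\ref{prop:removal} is only
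continuous, and for a set-valued model it may depend on the whole graph
point $(x,v)$. Within the class of $C^p$ mappings, we have shown that
stable openness forces the rate only under the triangular condition.
Whether this is true for arbitrary jets remains open. By
Example~\ref{ex:hopf}, the corresponding criterion would have to differ
from (E). Like the results of \cite{Roubal}, ours concern a fixed base
point and do not give metric regularity in a neighborhood.

\end{document}
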